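# The Limits of Sound and Complete Inference for Causal Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one can decide whether a causal graph with latent processes could have generated a given discrete time series. A simple graphical condition divides all graphs into two classes. In the first, independence statements capture everything the graph implies, and they can be checked in polynomial time. In the second, no algorithm decides the question. For a graph with four observed vertices, the question remains undecidable when the observations form a stationary, strictly positive, first-order Markov chain.

## 1 Introduction

Observations of a dynamic system are usually partial, and the processes left out can mislead Granger causality (Granger 1969). Meek (2014) approached this problem with graphs and process independence statements. He set the goal of a sound and complete method of causal inference from observations of a stochastic dynamic system. Later work has described what such statements reveal (Mogensen and Hansen 2020).

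Observations contain more than independence statements, however. A method that is complete for the observations themselves must at least say whether a proposed graph could have produced them. For atemporal data on finite alphabets this can be done for every graph (Rosset, Gisin and Wolfe 2018). The goal of this paper is to determine the graphs for which it can be done for time series.

The answer depends on a configuration that we call a *fork*. If a graph has no fork, then explicit independence statements characterize its observed laws, and a finite-state law can be checked against all of them in polynomial time. If a graph has a fork, the problem is undecidable. Thus, whenever independence statements fall short of a complete test of a graph, every other algorithm also falls short. The graphs may have cycles, self-edges and any number of latent processes.

In Section 2 we define forks. In Section 3 we prove the dichotomy and show that a faithfulness assumption does not remove the obstacle. In Section 4 we prove undecidability for observations described by a single table of positive transition probabilities. In Section 5 we discuss related work, limitations and open questions.

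## 2 Forks

Let $\mathcal G=\langle\mathcal L,\mathcal E\rangle$ be a finite directed graph, possibly with cycles and self-edges. The vertices in $\mathcal O\subseteq\mathcal L$ are observed and the others are latent. A *latent path* is a directed path with at least one edge whose interior vertices are latent. As in Meek (2014), an observed vertex $u$ is a *direct cause* of an observed vertex $v$ if there is a latent path from $u$ to $v$. We write $D_v$ for the set of direct causes of $v$. A set $V\subseteq\mathcal O$ is *ancestral* if $D_v\subseteq V$ for every $v\in V$.

The *reach* of a latent vertex is the set of observed vertices to which it has a latent path. An observed vertex that lies in no reach is *bare*. The *sources* are the maximal nonempty reaches, together with the singletons of the bare vertices. No source contains another.

We write $S_v$ for the set of sources containing $v$. Vertices $u$ and $v$ are *confounded* if $S_u\cap S_v\neq\emptyset$. In particular, each vertex is confounded with itself. The connected components of this relation are the *districts*.

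An ordered pair $(a,b)$ of distinct confounded vertices is a **fork** if both of the following hold.

- **(F1)** $S_a\not\subseteq S_b$, or $a$ has a direct cause that is neither a direct cause of $b$ nor confounded with $b$.
- **(F2)** $S_b\not\subseteq S_a$, or $b$ has a direct cause that is not confounded with $a$, or $a\in D_b$.

Informally, (F1) says that $a$ can learn something that is hidden from $b$. Condition (F2) says that $b$ responds either to something that $a$ cannot foresee or to $a$ itself. Both can be checked in polynomial time.

**Example 1.** A graph has no fork if no two distinct vertices are confounded, or if only two vertices are observed. The graph $a\leftarrow h\to b\leftarrow h'\to c$, with $h$ and $h'$ latent, has no fork. Adding $b\to c$ makes $(b,c)$ a fork.

**Example 2.** Let $h$ be latent. The *instrument graph* has edges $z\to a\to b$ and $a\leftarrow h\to b$. The *Bell graph* is $x\to a\leftarrow h\to b\leftarrow y$. In both, $(a,b)$ is a fork.

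For $V\subseteq\mathcal O$, let $\mathcal G_V$ be obtained by deleting the observed vertices outside $V$. This does not change direct causation, confounding or bareness within $V$. Each source of $\mathcal G_V$ is the intersection of $V$ with a source of $\mathcal G$. Hence, if $\mathcal G$ has no fork, neither does $\mathcal G_V$.

**Lemma 1.** *If $\mathcal G$ has no fork, then each district $K$ has a nonempty subset $R_K$ such that*

1. *every vertex of $R_K$ belongs to every source that meets $K$;*
2. *all vertices of $R_K$ have the same set $I_K$ of direct causes outside $K$;*
3. *$B_K=K\setminus R_K$ is ancestral.*

**Proof.** Confounded vertices have nested source sets, since otherwise they form a fork. Choose $a\in K$ with $S_a$ maximal. If $S_u\subseteq S_a$ and $u'$ is confounded with $u$, then $u'$ is confounded with $a$, and so $S_{u'}\subseteq S_a$. By connectedness, $a$ belongs to every source that meets $K$. Let $T$ be the set of all vertices of $K$ with this property.

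If $a\in T$ and $b\in K\setminus T$, then (F1) holds, so (F2) fails. Thus $a\notin D_b$ and $D_b\subseteq K$. It follows that $K\setminus T$ is ancestral. If no vertex of $K$ has a direct cause outside $K$, take $R_K=T$.

Otherwise let $R_K$ consist of the vertices that have such a cause. Then $R_K\subseteq T$. Let $a\in R_K$ and $b\in T\setminus\{a\}$, and suppose that $b\in R_K$ or $a\in D_b$. Then (F2) holds, so (F1) fails, and every direct cause of $a$ outside $K$ is a direct cause of $b$. The case $b\in R_K$ gives (2). The case $a\in D_b$ shows that no vertex of $T\setminus R_K$ has a direct cause in $R_K$, which gives (3). ∎

## 3 Testing the Structure of a Causal Process

Each observed vertex $v$ carries variables $X_v^1,X_v^2,\dots$ in a finite alphabet. We write $X_V^{<t}$ for the history of the vertices in $V$ before time $t$. A law $P$ for the observed process is *compatible* with $\mathcal G$ if it is generated by equations

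$$X_v^t=f_{v,t}\big(X_{D_v}^{<t},\ (U_h: v\text{ is in the reach of }h),\ \varepsilon_v^t\big).\tag{1}$$

The functions are measurable, and the random elements $U_h$ and $\varepsilon_v^t$ are mutually independent.

This is a dynamic Bayesian network with the latent processes substituted out, and $U_h$ stands for the whole noise sequence of $h$. The latent processes have unrestricted state spaces and memory, and may have been running before time 1. A latent mediator may pass on a signal within one time step, so every direct cause acts like a parent.

Assign each $U_h$ to a source containing the reach of $h$, and each sequence $\varepsilon_v$ to a source containing $v$. This gives independent elements $U_F$, one for each source $F$, such that

$$X_v^t=g_{v,t}\big(X_{D_v}^{<t},U_v\big),\qquad U_v=(U_F)_{F\in S_v}.\tag{2}$$

Conversely, a system of the form (2) has the form (1) provided that bare vertices use only fresh noise at each step. A vertex that is not bare can recompute its own past from the arguments in (2).

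A *finite-state law* is given by a rational probability vector $\pi$ and nonnegative rational matrices $M(x)$, one for each joint symbol $x$, whose sum is stochastic:

$$P(x^1,\dots,x^n)=\pi M(x^1)\cdots M(x^n)\mathbf 1.$$

The observed law of any time-homogeneous dynamic Bayesian network with finite state spaces, finite order and rational parameters has this form.

**Theorem 1 (Dichotomy).** *For every graph $\mathcal G$ with observed vertices $\mathcal O$, the following are equivalent.*

- (a) *$\mathcal G$ has no fork.*
- (b) *Compatibility with $\mathcal G$ is equivalent to a set of conditional independence statements, each involving finitely many variables $X_v^t$.*
- (c) *For every choice of alphabets, the compatible laws are defined by polynomial equations in their finite-dimensional probabilities.*
- (d) *Compatibility of finite-state laws with $\mathcal G$ is decidable in polynomial time.*
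- (e) *Compatibility of finite-state laws with $\mathcal G$ is decidable.*

We prove the theorem at the end of Section 3.2.

### 3.1 Absence of a fork

Suppose that $\mathcal G$ has no fork. With the sets of Lemma 1, put $R=\bigcup_K R_K$ and $B=\bigcup_K B_K$. Let $J_K=I_K\cup R_K$, except that $J_K=D_v$ when $K=\{v\}$ and $v$ is bare.

**Lemma 2.** *A law $P$ is compatible with $\mathcal G$ if and only if the following hold for every district $K$.*

- (i) *$X_{B_K}^{\le n}\perp X_{B\setminus K}^{\le n}$ for all $n$.*
- (ii) *For all $1\le t\le n$,*
$$X_{R_K}^t\ \perp\ \big(X_R^{<t},X_{R\setminus K}^t,X_B^{\le n}\big)\ \Big|\ \big(X_{J_K}^{<t},X_{B_K}^{\le n}\big).$$
- (iii) *The marginal of $P$ on $B_K$ is compatible with $\mathcal G_{B_K}$.*

**Proof.** Taken over all $K$, (i) says that the trajectories $X_{B_K}$ are mutually independent, and (ii) says that

$$P\big(x_R^t\mid x_R^{<t},x_B^{\le n}\big)=\prod_K P\big(x_{R_K}^t\mid x_{J_K}^{<t},x_{B_K}^{\le n}\big)\tag{3}$$

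whenever the conditioning event on the left has positive probability.

Suppose that $P$ is compatible. Then (iii) holds because $B_K$ is ancestral. Fix $0\le t\le n$ and prescribe values $x_R^{\le t},x_B^{\le n}$. Every observed argument of a prescribed variable is itself prescribed. The values therefore occur exactly when each equation, fed the prescribed arguments, returns the prescribed value.

Different districts use different sources, so the probability of these values is a product $\prod_K q_K^t$. The factor $q_K^t$ depends only on $x_{R_K}^{\le t}$, $x_{I_K}^{<t}$ and $x_{B_K}^{\le n}$. The case $t=0$ gives (i). The ratio $q_K^t/q_K^{t-1}$ is a distribution for $x_{R_K}^t$ that depends only on $x_{J_K}^{<t}$ and $x_{B_K}^{\le n}$. For a bare vertex this uses the freshness of its noise. This proves (3).

Conversely, assume (i)–(iii). Generate each $X_{B_K}$ by (iii), storing the required randomness in the sources that meet $K$. By (i), $X_B$ has the correct law. Letting $n\to\infty$ in (3), martingale convergence gives the same factorization with the entire trajectories $X_B$ and $X_{B_K}$ in the conditioning sets.

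A bare vertex samples its factor using fresh noise. In any other district, every vertex of $R_K$ knows all the sources that meet $K$. Since $B_K$ is ancestral, it can compute the entire trajectory $X_{B_K}$ at the outset. It also sees the history of $I_K$. Store a further sequence of independent uniform variables in one of these sources. By induction on $t$, every vertex of $R_K$ can recompute $X_{R_K}^{<t}$ and use the $t$-th uniform variable to draw the same vector $X_{R_K}^t$ from the factor for $K$. It outputs its own coordinate. The resulting law is $P$. ∎

Each $\mathcal G_{B_K}$ has no fork and has fewer observed vertices than $\mathcal G$, so Lemma 2 can be applied recursively.

```
Input: A graph G with no fork and a law P
Output: Whether P is compatible with G
foreach district K of G do
    if (i) or (ii) of Lemma 2 fails for K then return false;
    if B_K is nonempty then
        run the algorithm on G_{B_K} and the marginal of P on B_K;
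        if it returns false then return false;
    end
end
Return true;
```
Algorithm 1: The compatibility test

**Lemma 3.** *For finite-state laws, Algorithm 1 can be carried out in polynomial time.*

**Proof.** The sets $R_K$ met in the recursion partition $\mathcal O$, so there are at most $2|\mathcal O|$ families of statements to check. Each statement is an identity $P(y,y',z)P(z)=P(y,z)P(y',z)$. Within one family, each of these four probabilities prescribes values on a vertex set $V_1$ before time $t$, on $V_2$ at time $t$, and on $V_3$ from time $t+1$ to time $n$. The sets do not depend on $t$ or $n$.

Such a probability is obtained by replacing each $M(x)$ with the sum of $M(x')$ over the $x'$ that agree with $x$ on the relevant set. Let $N$ be the dimension of $\pi$. Using Kronecker products and a direct sum, we can write the difference between the two sides of the identity as

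$$\lambda\,A(x^1)\cdots A(x^{t-1})\,A'(x^t)\,A''(x^{t+1})\cdots A''(x^n)\,\mu,$$

with matrices of dimension $2N^2$.

Starting from $\lambda$, multiply by the matrices $A(x)$ and retain linearly independent vectors until no new one appears. This gives a basis for the span of all left products, using words of length less than $2N^2$. Do the same on the right. The whole family holds exactly when $uA'(x)v=0$ for every $x$ and all basis vectors $u,v$. This is the equivalence test of Schützenberger (1961) and Tzeng (1992), and it takes polynomial time. ∎

### 3.2 Presence of a fork

A *probabilistic automaton* has a finite state set $Q$, a start state $q_0$, a set of accepting states, and a rational stochastic matrix for each of the letters 0 and 1. Let $p(w)$ be the probability that it is in an accepting state after reading the word $w$. We use the following known result.

**Fact** (Paz 1971; Condon and Lipton 1989; see Rote 2024 for a full proof). *No algorithm decides, given a probabilistic automaton, whether $p(w)>1/2$ for some $w\in\{0,1\}^*$.*

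**Lemma 4.** *Suppose that $\mathcal G$ has a fork. There are fixed alphabets and, for every function $p:\{0,1\}^*\to[0,1]$, a law $P_p$ with the following properties.*

1. *Each finite-dimensional probability is an affine function of finitely many values of $p$.*
2. *If $p$ comes from a probabilistic automaton, then $P_p$ is a finite-state law computable from the automaton.*
3. *$P_p$ is compatible with $\mathcal G$ if and only if $p(w)\le1/2$ for every $w$.*

To prove this we first reduce forks to three cases. We say that $e$ is an *informant* for $(a,b)$ if $e$ is not confounded with $b$ and one of the following holds:

- $S_a=S_b$ and $e\in D_a\setminus D_b$, in which case $e$ is *early*;
- $S_b\cup S_e\subseteq S_a$, in which case $e$ is *late*.

**Lemma 5.** *If $\mathcal G$ has a fork, then there are distinct confounded vertices $a,b$ for which one of the following holds.*

- *Case 1. $S_a$ and $S_b$ are incomparable.*
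- *Case 2. There is an informant $e$, and $a\in D_b$.*
- *Case 3. There is an informant $e$ and a vertex $y\in D_b\setminus\{e\}$ that is not confounded with $a$. Moreover $a\notin D_b$, and $a\notin D_e$ if $e$ is late.*

**Proof.** Suppose that Case 1 never occurs, and let $(a,b)$ be a fork. If $S_a=S_b$, then (F1) supplies an early informant and (F2) gives Case 2 or Case 3. If $S_a\subsetneq S_b$, then by (F1) the vertex $a$ has a direct cause that is not confounded with $b$, so $(b,a)$ is also a fork. We may therefore assume that $S_b\subsetneq S_a$.

Choose $F\in S_b$, $F'\in S_a\setminus S_b$ and $e\in F'\setminus F$. The sets $S_e$ and $S_b$ are incomparable, hence disjoint. The set $S_e$ meets $S_a$ and omits $F$, so $S_e\subsetneq S_a$. Thus $e$ is a late informant for $(a,b)$, and $b$ is a late informant for $(a,e)$. If $a\in D_b$ or $a\in D_e$, we have Case 2 for one of these pairs. Otherwise (F2) gives Case 3. ∎

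**Proof of Lemma 4.** The laws have three ingredients.

- The *word* is a sequence of independent uniform letters from $\{0,1,\#\}$, stopped at the first $\#$. We write $w\#$ for the result and $n$ for the time of the $\#$.
- A *stream* is an infinite sequence of independent fair bits. Streams are independent of one another and of the word.
- An unobserved flag $Z\in\{0,1\}$ equals 1 with probability $p(w)$, given the word and the streams.

Vertices show a blank symbol except as specified below, and a vertex with several roles shows a tuple. Certain stream bits are named $\xi$ and $\eta$. After the word there is a single round, of one of two kinds.

- In an *instrument round*, $a$ is blank at time $n+1$ if $Z=1$, and otherwise shows an independent fair bit. At time $n+2$, $b$ shows $\xi$.
- In a *Bell round*, $a$ shows an independent fair bit $\alpha$, and $b$ shows a bit $\beta$. If $Z=1$ then $\beta=\alpha\oplus\xi\eta$. Otherwise $\beta$ is an independent fair bit.

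In Case 1, choose $F\in S_a\cap S_b$, $F_a\in S_a\setminus S_b$ and $F_b\in S_b\setminus S_a$. All members of $F$ show the word, all members of $F_a$ show one stream, and all members of $F_b$ show another. The two stream bits at time $n+1$ are $\xi$ and $\eta$, respectively. There is a Bell round, with both $\alpha$ and $\beta$ shown at time $n+1$.

In Cases 2 and 3, $b$ shows the word and $e$ shows a stream. The bit $\xi$ is the one that $e$ shows at time $n$ if $e$ is early, and at time $n+2$ if $e$ is late. Case 2 has an instrument round. In Case 3, $y$ shows a second stream, whose bit at time $n+1$ is $\eta$. There is then a Bell round, with $\alpha$ shown at time $n+1$ and $\beta$ at time $n+2$.

Property (1) is immediate. For (2), run the automaton in the hidden state as the letters are emitted, and let $Z$ indicate acceptance. Only a bounded amount of further memory is needed. It remains to prove (3).

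*Compatibility when $p\le1/2$.* Store the word and two fair bits $r,s$ in a source containing $a$ and $b$. In Case 1, store the streams in $F_a$ and $F_b$. Store the stream of a late informant in a source that it shares with $a$. Generate any other stream from fresh noise. Then $a$ knows $\xi$ at time $n+1$, and in a Bell round $b$ knows $\eta$ when it must show $\beta$.

If $\xi=s$, the vertex $a$ sets $Z=1$ with probability $2p(w)$. In all other circumstances it sets $Z=0$. Since $s$ is fair, $Z$ has the required law given the word and the streams.

In an instrument round, $a$ is blank if $Z=1$ and otherwise shows $\xi\oplus r$. The vertex $b$ answers a blank with $s$, and otherwise adds $r$ to the bit it receives. In a Bell round, $b$ shows $r\oplus s\eta$, while $a$ shows $r$ if $Z=1$ and a fresh fair bit otherwise. Since $r$ is independent of $s$, $Z$, the word and the streams, both rounds have the required law.

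*Necessity in Case 1.* Suppose that (2) generates $P_p$, and fix $w$. We use the following consequence of independence: a bounded variable that is almost surely a function of $(U_F)_{F\in I}$, and also of $(U_F)_{F\in J}$, is almost surely a function of $(U_F)_{F\in I\cap J}$. Indeed, the two conditional expectations compose to give the conditional expectation for the intersection.

Fix a history of positive probability through time $n$ in which the word is $w\#$. We claim that the sources are independent given each of its initial segments. Assume this for the segment before time $t\le n$, and condition on that segment. The next letter is shown by every $v\in F$, so it is almost surely a function of $U_v$ for each such $v$. The only source containing all of $F$ is $F$ itself. Hence the letter is a function of $U_F$. Likewise the stream bits are functions of $U_{F_a}$ and $U_{F_b}$. Nothing else is shown at time $t$, so conditioning on that step preserves independence. This proves the claim.

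Now condition on the whole history. By the same argument, $\xi$ is a function of $U_{F_a}$ and $\eta$ is a function of $U_{F_b}$. Given also all the other sources, $\xi$ and $\eta$ are fair and $(\xi,\alpha)$ is independent of $(\eta,\beta)$. Draw $\alpha_i$ from the law of $\alpha$ given $\xi=i$, and $\beta_j$ from the law of $\beta$ given $\eta=j$, all independently. At most three of the four equations

$$\alpha_i\oplus\beta_j=ij\qquad(i,j\in\{0,1\})\tag{4}$$

can hold, since their sum reads $0=1$. So $\alpha\oplus\beta=\xi\eta$ has conditional probability at most $3/4$. Under $P_p$ this probability is $(1+p(w))/2$. Thus $p(w)\le1/2$.

*Conditioning in Cases 2 and 3.* Again suppose that (2) generates $P_p$, and fix $w$. Let $C$ be the event that the word is $w\#$, that $e$ shows only zeros before $\xi$, and, in Case 3, that $y$ shows only zeros before $\eta$. This event has positive probability, and it fixes the entire observed history preceding each symbol that it prescribes.

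By induction on time, $C$ is almost surely the event that the equations for these symbols return the prescribed values when fed the prescribed history. It is therefore an intersection of events determined by $U_b$, by $U_e$ and, in Case 3, by $U_y$. All probabilities below are conditional on $C$.

*Necessity in Case 2.* Here $U_b$ and $U_e$ remain independent. Let $\beta'$ be what $b$ would show at time $n+2$ if $a$ were blank through time $n+1$. Let $\xi'$ be the value that $\xi$ would take in the same circumstance. The variable $\beta'$ is a function of $U_b$, because an early informant is not a direct cause of $b$ and the history of a late one is fixed by $C$. Similarly, $\xi'$ is a function of $U_e$. For $i=0,1$,

$$p(w)/2=\Pr(a\text{ is blank at time }n+1,\ \xi=i)\le\Pr(\beta'=i)\Pr(\xi'=i).$$

Multiplying the two inequalities gives $p(w)^2/4\le1/16$. Thus $p(w)\le1/2$.

*Necessity in Case 3.* Let $\beta_j$ and $\xi_j$ be the values that $\beta$ and $\xi$ would take if $y$ showed $j$ at time $n+1$. By the conditions of Case 3, each $\beta_j$ is a function of $U_b$ and each $\xi_j$ is a function of $U_e$. Since $S_b$ is disjoint from $S_e\cup S_y$, the pair $(\beta_0,\beta_1)$ is independent of $\xi_1$.

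We claim that $\eta$ is independent of $(\alpha,\beta_0,\beta_1,\xi_1)$. If $e$ is late, these four variables are functions of $U_a$, while $\eta$ is a function of $U_y$, which remains independent of $U_a$. If $e$ is early, then $\xi_1=\xi$ and the four variables are functions of $(U_a,\xi)$. In that case $(\xi,\eta)$ is a function of $(U_e,U_y)$, which remains independent of $U_a$, and $(\xi,\eta)$ is uniform under $P_p$. This proves the claim. It also shows that $\xi_1$ is fair, since it has the law of $\xi$ given $\eta=1$.

The probability that $\alpha\oplus\beta=\xi\eta$ is now the average of the probabilities of $\alpha=\beta_0$ and of $\alpha=\beta_1\oplus\xi_1$. Both hold only if $\xi_1=\beta_0\oplus\beta_1$, which has probability $1/2$. The average is therefore at most $3/4$, and again $p(w)\le1/2$. ∎

**Proof of Theorem 1.** Recursive use of Lemma 2 gives (a)⇒(b), and Lemma 3 gives (a)⇒(d). The implications (b)⇒(c) and (d)⇒(e) are immediate.

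Suppose that $\mathcal G$ has a fork. Then (e) fails by Lemma 4 and the Fact. A polynomial that vanishes on all compatible laws vanishes on $P_p$ whenever $p\le1/2$. By property (1), it vanishes on every $P_p$, including the incompatible law with $p\equiv1$. So (c) fails as well. ∎

### 3.3 Direct causes under faithfulness

The process independence statement $PI(A,C,B)$ asserts that $X_B^t\perp X_A^{<t}\mid X_C^{<t}$ for all $t$. Meek's factorization and dependence assumptions require these statements to agree with separation in the graph. We call a law *faithful* if they agree with μ-separation, the variant of his criterion studied by Mogensen and Hansen (2020). Under that criterion, a nontrivial walk from $A$ to $B$ connects given $C$ if it ends with an arrowhead, its colliders are ancestors of $C$, and its non-colliders lie outside $C$.

**Corollary 1.** *Let $\mathcal G$ be the instrument graph, and let $\mathcal G^+$ be obtained by adding $z\to b$. Given a finite-state law that is compatible with $\mathcal G^+$ and faithful to both graphs, it is undecidable whether the law is compatible with $\mathcal G$.*

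**Proof.** In both graphs, a nonempty set $B$ is separated from a nonempty set $A$, given a set $C$ disjoint from $A$, exactly when $B=\{z\}$. Take the law of Case 2 with early informant $z$, and precede the word by six short blocks:

- For each $(u,v)\in\{a,b\}^2$, the vertex $u$ shows a new bit stored in $U_h$, and $v$ repeats it at the next step.
- The vertex $a$ repeats the preceding bit of $z$.
- The vertex $a$ shows the preceding bit of $z$ plus a new bit stored in $U_h$. Then $b$ shows that bit of $z$.

For each $u\in\{z,a,b\}$ and $v\in\{a,b\}$, some symbol of $v$ is now determined by the history of $u$ and is fair given the histories of the other two vertices. Thus every process independence statement whose target includes $a$ or $b$ fails. Those with target $z$ hold, so the law is faithful.

The law is compatible with $\mathcal G^+$ for every $p$, since there $b$ can read $\xi$ directly. The blocks can be generated in $\mathcal G$. Because $U_a=U_b$, adding their outcomes to the conditioning event leaves the necessity argument unchanged. The law is therefore compatible with $\mathcal G$ exactly when $p\le1/2$. ∎

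So even with all other edges known, and with faithfulness assumed, no algorithm can always tell whether the observations establish that $z$ is a direct cause of $b$.

## 4 Positive Markov Chains

The laws in Section 3.2 are nonstationary, contain zeros, and are described using hidden states. We now show that undecidability needs none of these features.

**Theorem 2 (Positive Chains).** *Given a strictly positive rational transition matrix for $(X_x,X_a,X_b,X_y)$, it is undecidable whether its stationary first-order Markov chain is compatible with the Bell graph. This holds even for chains known to be compatible with the graph obtained by adding $x\to b$.*

In other words, it is undecidable whether the observations force $x$ to be a cause of $b$.

There are two difficulties. First, the state of the automaton must now be visible. We handle this by letting the latent process choose the word in advance, so that $a$ can choose the outcome of a run first and its path afterwards. Second, positivity erases the effect of a long word exponentially fast. We handle this with noise that meets the bound $3/4$ exactly, so that an arbitrarily small excess still violates it.

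### 4.1 The chain

Fix a probabilistic automaton. The vertices $x$ and $y$ show bits $x^t$ and $y^t$. The vertex $b$ shows a letter $\sigma^t\in\{0,1,\#\}$ and a bit $\beta^t$. The vertex $a$ shows a bit $\alpha^t$ and a *register*

$$m^t=(c^t,q^t,\kappa^t)\in\{0,1\}\times Q\times\{+,-\}.$$

Let $\varphi(c,q,+)$ be $3/4$ if $q$ is accepting and $1/4$ otherwise. Let $\varphi(c,q,-)=9/8-\varphi(c,q,+)$. Then $0<\varphi<1$.

Given the state at time $t-1$, the next state is drawn as follows, with independent randomness for each choice.

1. The symbols $x^t,y^t,\sigma^t,\alpha^t$ are uniform.
2. A fair coin is tossed. On heads the register is *refreshed*: $q^t$ and $\kappa^t$ are uniform, and $c^t=x^{t-1}$ with probability $8/9$.
3. On tails, if $\sigma^{t-1}=\#$, the register is *restarted* at $(x^{t-1},q_0,+)$. On tails with $\sigma^{t-1}\ne\#$, the components $c$ and $\kappa$ are kept, and $q$ makes a transition of the automaton on the letter $\sigma^{t-1}$.
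4. If $\sigma^{t-1}=\#$, then with probability $\varphi(m^{t-1})$ we set $\beta^t=\alpha^t\oplus c^{t-1}y^{t-1}$. In all other circumstances $\beta^t$ is uniform.

Every transition probability is positive and rational.

Suppose that a register is refreshed or restarted from the input bit $i$ and then reads a word $w$ without interruption. For its final value $m=(c,q,\kappa)$, put $\theta_k=E[\varphi(m)\mathbf 1\{c=k\}]$. Then

$$(\theta_i,\theta_{1-i})=\begin{cases}\big(\tfrac14+\tfrac12p(w),\ 0\big)&\text{after a restart,}\\[2pt] \big(\tfrac12,\ \tfrac1{16}\big)&\text{after a refresh.}\end{cases}\tag{5}$$

The second line holds because averaging $\varphi$ over $\kappa$ gives $9/16$ for every $q$.

### 4.2 Compatibility of the chain

Write $U$ for the randomness of the source $\{a,b\}$.

**Lemma 6.** *If the stationary chain is compatible with the Bell graph, then $p(w)\le1/2$ for every $w$.*

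**Proof.** Let $w$ have length $\ell$. Fix $y^1=\dots=y^{\ell+1}=0$, and condition on $\sigma^1\cdots\sigma^{\ell+2}=\#w\#$. With these inputs fixed, this is a condition on $U$ alone.

Let $\alpha_i$ be the bit that $a$ shows at time $\ell+3$ when $x^1=\dots=x^{\ell+2}=i$. Let $\beta_j$ be the bit that $b$ shows at that time when $y^{\ell+2}=j$. These are functions of $U$, which is independent of the inputs. Hence $(\alpha_i,\beta_j)$ has the corresponding conditional law in the chain. The average probability of the four equations (4) is at most $3/4$.

We compute this average in the chain. Given $i$ and $m=m^{\ell+2}$, the average over $j$ is $(1+\varphi(m))/2$ if $c=i$, and is $1/2$ otherwise. With probability $\rho=2^{-(\ell+1)}$ there is no refresh at times $2,\dots,\ell+2$, and the register has read $w$ since a restart. Otherwise we apply (5) from the last refresh. The average is therefore

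$$\frac12+\frac12\Big[\rho\Big(\frac14+\frac{p(w)}2\Big)+\frac{1-\rho}2\Big]=\frac34+\frac\rho4\Big(p(w)-\frac12\Big).$$

Thus $p(w)\le1/2$. ∎

**Lemma 7.** *If $p(w)\le1/2$ for every $w$, then the stationary chain is compatible with the Bell graph.*

**Proof.** Extend the stationary chain, together with its coins, to all integer times. The refreshes and restarts divide time into finite *runs* $[\tau,\tau')$, which are determined by the letters and coins. Given the letters, coins and inputs, the register paths of different runs are independent. The law of the path on $[\tau,\tau')$ depends on the inputs only through $x^{\tau-1}$.

Give each run a *verdict* $V\in\{0,1,*\}$. It equals $c^{\tau'-1}$ if the first alternative in step 4 is used at time $\tau'$, and equals $*$ otherwise. Every time that follows a $\#$ starts a new run, so the verdicts account for all uses of that alternative. Let $\theta_k$ be the probability that $V=k$, given the letters, coins and inputs. It is either zero or given by (5). Hence $\theta_0,\theta_1\le1/2$.

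Let $U$ contain all letters and coins, the inputs at times $t\le0$, independent fair bits $r^t,s^t$, and auxiliary randomness. The vertices $x$ and $y$ show fresh fair bits. The vertex $b$ shows $\sigma^t$ and

$$\beta^t=r^t\oplus s^ty^{t-1}.$$

At the start of a run $[\tau,\tau')$, the vertex $a$ knows $\tau'$, the letters and $x^{\tau-1}$. With $k=s^{\tau'}$, it sets $V=k$ with probability $2\theta_k$, and otherwise sets $V=*$. It then draws the whole register path from its conditional law given $V$, and shows the path one step at a time. It shows $\alpha^{\tau'}=r^{\tau'}$ if $V\ne*$. All its other bits are fresh and fair.

The bits $s^{\tau'}$ are fair and independent, so the verdicts and paths have the correct joint law given the letters, coins and inputs. Condition on all of these and on the bits $s^t$. The pairs $(\alpha^t,\beta^t)$ are then independent and uniform, subject only to $\alpha^{\tau'}\oplus\beta^{\tau'}=Vy^{\tau'-1}$ for runs with $V\neq*$. This conditional law does not depend on the bits $s^t$, and it agrees with steps 1 and 4. ∎

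**Proof of Theorem 2.** Undecidability follows from Lemmas 6 and 7 and the Fact. If $x\to b$ is added, store all the randomness of the chain in $U$, apart from the inputs at positive times. Then $a$ can generate its symbols from $U$ and $x$, and $b$ can recompute them and carry out step 4. So the chain is always compatible with the larger graph. ∎

Compatibility with the Bell graph up to a fixed time is a finite linear program over deterministic response functions. Every incompatible chain above fails this program at some finite time. Consequently, no computable function of the transition matrix bounds the length of observation needed to expose incompatibility.

## 5 Discussion

Work on process graphs has concentrated on independence. Didelez (2008) and Meek (2014) introduced asymmetric separation criteria. Mogensen and Hansen (2020) characterized Markov equivalence in the presence of latent processes, and Mogensen (2023) showed that deciding it is coNP-complete. Kempf, Kilbertus and Manten (2026) study independence between segments of paths. Theorem 1 determines, in discrete time, when independence statements exhaust the content of a graph. It also shows that no effective test can supply what is missing in the remaining cases.

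For atemporal models, our sources are the hyperedges of Evans (2016). Henson, Lal and Pusey (2014) and Khanna et al. (2023) study which graphs impose inequalities. Evans (2023) proves that the graphs imposing none are those equivalent to a graph without latent variables. The equivalence of (a), (b) and (c) is a temporal counterpart of that result, with an explicit graphical test. In the atemporal setting inequalities leave compatibility decidable, and Sachs et al. (2026) derive complete lists of constraints for a class of graphs.

Several of our ingredients are known. The bound $3/4$ is the inequality of Clauser, Horne, Shimony and Holt (1969), and the use of sources as settings in Case 1 is due to Fritz (2012). The bound in Case 2 is a variant of the instrumental inequality of Pearl (1995). Acting only when a shared guess is correct is the idea behind the detection loophole (Pearle 1970). Kiefer (2018) used probabilistic automata to prove undecidability for the distance between hidden Markov models.

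The name "fork" comes from distributed synthesis, where Finkbeiner and Schewe (2005), extending Pnueli and Rosner (1990), proved a dichotomy for logical specifications. The two conditions differ. Pipelines are decidable in their setting, whereas the instrument graph is a confounded pipeline and has a fork in ours.

Our negative results concern exact compatibility with unrestricted latent processes. The compatible chains of Section 4 meet an inequality exactly, so we have not ruled out methods that are approximate or that succeed for almost every chain. The following questions remain open.

- Which graphs with a fork are undecidable for observed Markov chains of finite order? In particular, is the instrument graph among them?
- What changes if the latent processes must have finitely many states, or if each latent mediator must take a full time step?
- Is there a corresponding dichotomy for graphical event models in continuous time?
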